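\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\bR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmax}{argmax}

\title{Optimal Chaining Trees for Gaussian Processes:\\
High Probability Lower Bounds via Penalized Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies trees whose chaining sums describe the supremum of a Gaussian process in all cells at once, with high probability.
We give a short proof of the generic chaining lower bound of Contal and Vayatis, in a corrected form.
The original statement needs one additional term and a different tree, and we show that neither change can be avoided.
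Our tree is built in one greedy pass.
Its analysis consists of one application of the Cauchy--Schwarz inequality, a telescoping sum and a geometric series.
It uses no Sudakov minoration, comparison theorem, concentration of measure, information theory or minimax theorem.
Talagrand's majorizing measure theorem follows by looking at the root.
A sampled version of the construction runs in nearly quadratic time.
\end{abstract}

\section{Introduction}

Upper confidence bound strategies for optimizing a random function $f$ over a large set $\cX$ rely on a discretization of $\cX$ whose error is under control.
\citet{CV16} proposed to use the levels of a generic chaining tree for this purpose.
The error in each cell is then at most a weighted sum of radii along a branch, by a union bound.
Their main optimality result, the \emph{Generic Chaining Lower Bound}, is the converse for Gaussian processes: with high probability, the error is of the order of this sum in every cell.
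Such a statement contains the difficult half of the majorizing measure theorem \citep{Tal87}, so a self-contained proof has to establish that theorem too.

Two lines of work have simplified the majorizing measure theorem.
The first combines Sudakov minoration with Gaussian concentration to obtain a growth condition.
This condition is then fed to a partitioning scheme \citep{Tal92,Tal21} or to the interpolation method and contraction principle of \citet{vH18}.
Algorithmic treatments are given by \citet{BDOS21} and \citet{HWW26}.
The second line is information theoretic and starts with \citet{Liu25}.
\citet{Zad26} writes the expected supremum as the integrated error of a least squares estimator, an identity found independently for convex sets by \citet{PZ26a}.
He compares this error with the Bayes risk, passes to a rate-distortion integral by the I-MMSE formula, and concludes with Liu's minimax argument.
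\citet{PZ26b} replace the I-MMSE formula by a bound on the relative entropy between translates.
These proofs produce a majorizing measure.
Turning it into a tree takes a further argument, and the resulting guarantee concerns the root only, in expectation.

In this paper we use the least squares estimator to build the tree directly.
Each point of a cell is scored by the probability that the estimator locates it.
We remove small balls around the best points and keep what is left as a single residual cell.
The proof rests on two facts:
(i) many separated points cannot all be easy to locate, so the estimator almost always misses a residual point;
(ii) on every sample path, the misses along a branch add up to a lower bound on the supremum.
Fact (i) takes the place of the growth condition in the first line of work.
It also replaces the whole passage through priors, mutual information, duality and measures in the second.
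Since (ii) is pathwise and can be started at any depth, we get a high probability bound in every cell with no further tool.

Several ingredients have antecedents.
Fact (ii) is a discrete version, over shrinking sets, of the identity of \citet[Proposition~2.3]{Zad26} and \citet{PZ26a}, which is the closest earlier work.
Telescoping a penalized functional, and absorbing a fraction of the chaining sum into itself, are ideas of \citet{vH18}.
The shift argument behind (i) is of the kind used for the dual Sudakov inequality \citep[Section~3.3]{LT91} and for $\chi^2$ bounds in multiple testing \citep[Chapter~2]{Tsy09}.
Greedy removal of balls, and splitting into small pieces plus one remainder, go back to Talagrand; see \citet{Tal21}, \citet{HWW26} and the pruned nodes of \citet{CV16}.
Our contribution is the score, which joins these ingredients with no intermediate object.

Section~\ref{sec:framework} fixes the notation and explains why the original statement has to be corrected.
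Section~\ref{sec:tree} describes the tree, and Section~\ref{sec:tight} states the lower bound and its consequences.
The complete proof of the lower bound is Appendix~\ref{app:main}.

\section{Gaussian Chaining Framework}
\label{sec:framework}

Let $f$ be a centered Gaussian process on $\cX$ with arbitrary covariance, and let $d(x,y)^2=\E(f(x)-f(y))^2$.
Like \citet{CV16}, we take $\cX$ finite, of arbitrary cardinality $n$.
After identifying points at distance zero and factorizing the covariance matrix, we may assume that
\[
\cX\subset\bR^n,\qquad f(x)=\langle g,x\rangle,\qquad d(x,y)=\|x-y\|,
\]
where $g$ is a standard Gaussian vector.
We write $B(t,r)$ for a closed ball.
All ties are broken according to one fixed ordering of $\cX$.

\paragraph{Trees and chaining sums.}
A tree $\cT$ is a sequence of partitions of $\cX$, indexed by the depth $h\ge0$.
It starts from $\{\cX\}$, each partition refines the previous one, and the cells are eventually singletons.
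Each cell has a marked point, its \emph{node}, which is inherited by the child containing it.
Let $\cT_h$ be the set of nodes at depth $h$.
Let $A_h(x)$ be the cell of $x$ at depth $h$, with node $p_h(x)$, diameter $D_h(x)$ and radius
\[
\Delta_h(x)=\max_{y\in A_h(x)}d\big(y,p_h(x)\big),
\qquad\text{so that}\qquad \Delta_h(x)\le D_h(x)\le2\Delta_h(x).
\]
The tree is \emph{balanced} if each cell at depth $h$ has at most $m_h=\lfloor e^{2^h}\rfloor$ children.
In that case $|\cT_h|\le e^{2^h-1}$.
For $s\in\cT_h$ we write $x\succ s$ when $x\in A_h(s)$.
The two quantities to be compared are the discretization error and the chaining sum,
\[
Z_h(s)=\max_{x\succ s}f(x)-f(s)\ \ge 0,
\qquad
\Gamma_h(s)=\max_{x\succ s}\sum_{i\ge h}2^{i/2}\Delta_i(x).
\]

\paragraph{The form of the lower bound.}
\citet[Section~5.1]{CV16} state that, for their tree and every $u>0$, there is $c_u>0$ such that with probability at least $1-e^{-u}$,
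\begin{equation}
\label{eq:printed}
\forall h\ge0,\ \forall s\in\cT_h,\qquad Z_h(s)\ge c_u\Gamma_h(s).
\end{equation}
This is false as written.
We will prove it with the first summand of $\Gamma_h(s)$ added to the left-hand side:
\begin{equation}
\label{eq:corrected}
\forall h\ge0,\ \forall s\in\cT_h,\qquad Z_h(s)+2^{h/2}\Delta_h(s)\ge c_u\Gamma_h(s).
\end{equation}
The next proposition shows that a term of this order is needed, and that the tree has to be changed as well.

\begin{proposition}[Necessity of the Corrections]
\label{prop:necessary}
Let $\cX\subset\bR$ and $f(x)=xg$ with $g$ standard normal.
Fix $c>0$ and $b\ge0$.
\begin{enumerate}
\item[(a)] If $\cX=\{0,1\}$, the root $s$ of any tree satisfies $Z_0(s)=0<\Gamma_0(s)$ with probability $1/2$.
\item[(b)] If $|\cX|>e^{2^h}$, any tree with $|\cT_h|\le e^{2^h}$ has a node $s\in\cT_h$ such that
\[\Pr\big[Z_h(s)+b\Delta_h(s)\ge c\,\Gamma_h(s)\big]\le\Pr\big[|g|\ge c2^{h/2}-b\big].\]
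\item[(c)] If $\cX=\{0,2^{-K-2},1\}$ for an integer $K\ge1$, the tree of nets of \citet{CV16} has a node $s\in\cT_1$ such that
\[\Pr\big[Z_1(s)+b\Delta_1(s)\ge c\,\Gamma_1(s)\big]\le\Pr\big[|g|\ge c2^{K/2}-b\big].\]
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), $Z_0(s)$ is the positive part of $g$ or of $-g$.
For (b) and (c), note that $Z_h(s)\le|g|\Delta_h(s)$ at every node.
In (b), some cell at depth $h$ has two points, and its node satisfies $\Gamma_h(s)\ge2^{h/2}\Delta_h(s)>0$.
In (c), level $h\ge1$ is a greedy net of resolution $2^{-h-1}$ extending the previous level.
Nothing is pruned, since no node has more than two children.
Thus $\{0,2^{-K-2}\}$ is a cell at all depths $1,\dots,K$, and its node satisfies $\Gamma_1(s)\ge2^{K/2}\Delta_1(s)>0$.
\end{proof}

By (a), Eq.~\ref{eq:printed} fails for $u>\log2$, even if $c_u$ may depend on the process.
By (b), no choice of balanced trees allows the factor $2^{h/2}$ in Eq.~\ref{eq:corrected} to be replaced by $o(2^{h/2})$, if $c_u$ is to depend on $u$ only.
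By (c), the original tree does not satisfy Eq.~\ref{eq:corrected} with such a constant.

\section{Discretizing the Search Space via Penalized Maxima}
\label{sec:tree}

\subsection{The Score of a Point}

Let $A$ be a cell at depth $h$, of diameter $D>0$.
For $x\in A$ define
\begin{equation}
\label{eq:score}
\lambda=\frac{2^{h/2}}{2D},\qquad
\hat x=\argmax_{y\in A}\Big\{f(y)-\frac\lambda2\,d(x,y)^2\Big\},\qquad
q(x)=\Pr\Big[d(x,\hat x)\le\frac D8\Big].
\end{equation}
The expression in braces equals $-\frac\lambda2\|y-x-g/\lambda\|^2$ plus a term that does not depend on $y$.
Hence
\begin{equation}
\label{eq:projection}
\hat x=\pi(x+g/\lambda),
\end{equation}
where $\pi$ sends a vector to its nearest point in $A$.
So $\hat x$ is the least squares estimate of $x$ from a noisy observation, and the \emph{score} $q(x)$ is the probability that this estimate is accurate.
Scores are deterministic: they depend only on the law of $f$.

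\subsection{A Tree of Greedy Splits}

To split $A$, we take the remaining point of highest score and remove the remaining points within distance $D/4$ of it.
These form a child of diameter at most $D/2$.
After $m_h-1$ such removals, whatever is left forms one more child, called \emph{residual}.
A cell with at most $m_h$ points is simply split into singletons.
The procedure is written out as Algorithm~\ref{alg:tree} in Appendix~\ref{app:algo}.
The resulting tree is balanced by construction and does not depend on $u$.

The usual chaining upper bound holds for any balanced tree.
Indeed, $\Pr[f(x)-f(y)>d(x,y)\sqrt{2v}]\le e^{-v}$ for all $v>0$.
Apply this with $v=u+2^{i+2}$ to each of the at most $e^{2^{i+1}}$ edges between depths $i$ and $i+1$, and sum along the branches.
With probability at least $1-e^{-u}$,
\begin{equation}
\label{eq:upper}
\forall h\ge0,\ \forall s\in\cT_h,\qquad Z_h(s)\le\sqrt{2(u+4)}\;\Gamma_h(s).
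\end{equation}

\section{Tightness Results for the Greedy Tree}
\label{sec:tight}

\subsection{A Lower Bound in Every Cell}

Our main result is the converse of Eq.~\ref{eq:upper}, with a leading constant that does not depend on $u$.

\begin{theorem}[Generic Chaining Lower Bound]
\label{thm:main}
Let $\cT$ be the tree of Algorithm~\ref{alg:tree} and let $u>0$.
With probability at least $1-e^{-u}$, simultaneously for all $h\ge0$ and $s\in\cT_h$,
\[
\max_{x\succ s}f(x)-f(s)\ \ge\ \frac1{2560}\,\max_{x\succ s}\sum_{i\ge h}2^{i/2}\Delta_i(x)\ -\ 3\Delta_h(s)\sqrt{u+2^h}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.
We have not optimized the constants.

\begin{corollary}[Multiplicative form]
\label{cor:mult}
On the event of Theorem~\ref{thm:main}, Eq.~\ref{eq:corrected} holds with $c_u=1/(7680\sqrt{1+u})$.
On the same event, the uncorrected bound $Z_h(s)\ge\Gamma_h(s)/5120$ holds at every node with $\Gamma_h(s)\ge15360\,\Delta_h(s)\sqrt{u+2^h}$.
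\end{corollary}

\begin{proof}
For the first claim, use $Z_h(s)\ge0$ and $\sqrt{u+2^h}\le2^{h/2}\sqrt{1+u}$.
For the second, the subtracted term in the theorem is at most $\Gamma_h(s)/5120$.
\end{proof}

Since $2^{h/2}\Delta_h(s)\le\Gamma_h(s)$, Eq.~\ref{eq:upper} and the corollary show that $Z_h(s)+2^{h/2}\Delta_h(s)$ and $\Gamma_h(s)$ agree in all cells, up to factors depending only on $u$, with probability at least $1-2e^{-u}$.

Recall that $\gamma_2(\cX,d)$ is the infimum of $\max_x\sum_{h\ge0}2^{h/2}D_h(x)$ over refining sequences of partitions that start from $\{\cX\}$ and have at most $2^{2^h}$ cells at depth $h$.

\begin{corollary}[Majorizing measure theorem]
There is a universal constant $C$ such that $\gamma_2(\cX,d)\le C\,\E\max_{x\in\cX}f(x)$.
\end{corollary}

\begin{proof}
Let $s$ be the root.
Delaying our partitions by one level makes them admissible for $\gamma_2$, so $\gamma_2(\cX,d)\le(2+2\sqrt2)\Gamma_0(s)$.
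Corollary~\ref{cor:mult} with $u=1$ gives $\E Z_0(s)+\Delta_0(s)\ge(1-e^{-1})c_1\Gamma_0(s)$.
Finally $\E\max_x f(x)=\E Z_0(s)\ge\max_x\E(f(x)-f(s))_+=\Delta_0(s)/\sqrt{2\pi}$.
\end{proof}

\subsection{Computing the Scores}

The scores are Gaussian integrals, but estimates of constant accuracy are enough.

\begin{proposition}[Sampled Scores]
\label{prop:sampled}
Let $n\ge2$, $\delta\in(0,1)$, $H=1+\lceil\log_2\log n\rceil$ and $N=\lceil32\log(2nH/\delta)\rceil$.
Run Algorithm~\ref{alg:tree} with the scores replaced by empirical frequencies, computed at each depth from $N$ fresh independent copies of $f$.
Given the distances and these copies, this takes $O(HNn^2)$ operations.
With probability at least $1-\delta$, the output is a tree for which Theorem~\ref{thm:main} holds for every $u>0$, with $7680$ in place of $2560$.
\end{proposition}

The proof is in Appendix~\ref{app:sampled} and plays no role in Theorem~\ref{thm:main}.
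Once a square root of the covariance matrix is available, drawing the copies fits within the same bound on operations.
This algorithm is randomized and quadratic up to logarithmic factors.
We do not obtain the deterministic $O(n^2)$ running time that \citet{CV16} state for their construction.

\appendix

\section{Algorithm to Compute the Tree}
\label{app:algo}

\begin{algo}[Greedy splitting]
\label{alg:tree}
Start from the cell $\cX$ at depth $0$, with an arbitrary node.
For $h=0,1,\dots$, split every cell $A$ at depth $h$ as follows.
If $|A|\le m_h$, its children are its singletons.
Otherwise:
\begin{enumerate}
\item Compute the diameter $D$ of $A$ and the scores $q$ of Eq.~\ref{eq:score}. Set $R\gets A$.
\item Repeat $m_h-1$ times, stopping early if $R$ is empty:
choose a center $t\in R$ maximizing $q$, declare $R\cap B(t,D/4)$ a child, and set $R\gets R\setminus B(t,D/4)$.
\item If $R$ is not empty, declare it the residual child.
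\end{enumerate}
The child containing the node of $A$ inherits it, and the other children receive arbitrary nodes.
As soon as $m_h\ge n$, all the children are singletons and the partitions no longer change.
\end{algo}

\section{Proof of Theorem~\ref{thm:main} (Generic Chaining Lower Bound)}
\label{app:main}

\subsection{A Probabilistic Tool for One Cell}

\begin{lemma}[Residual points have small scores]
\label{lem:shift}
Let $A$ be a cell of diameter $D>0$ at depth $h\ge2$.
Among any $m_h$ points of $A$ at mutual distances greater than $D/4$, one has score at most $\exp(-2^{h-2})$.
In particular, $q(x)\le\exp(-2^{h-2})$ for every $x$ in the residual child of $A$.
\end{lemma}

\begin{proof}
Call the points $t_j$ and put $v_j=\lambda(t_j-t_1)$, so that $\|v_j\|^2\le\lambda^2D^2=2^{h-2}$.
By the separation, the sets
\[E_j=\big\{z\in\bR^n:\ d\big(t_j,\pi(t_1+z/\lambda)\big)\le D/8\big\}\]
are disjoint, and $q(t_j)=\Pr[g+v_j\in E_j]$ by Eq.~\ref{eq:projection}.
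The formula for the density of a shifted Gaussian and the Cauchy--Schwarz inequality give
\[
q(t_j)^2=\Big(\E\,\one_{E_j}(g)\,e^{\langle g,v_j\rangle-\|v_j\|^2/2}\Big)^2\le\Pr[g\in E_j]\;e^{\|v_j\|^2}.
\]
Hence $\sum_jq(t_j)^2\le\exp(2^{h-2})$.
Since $m_h\ge\frac12\exp(2^h)\ge\exp(3\cdot2^{h-2})$, the first claim follows.
If $x$ is residual, then $x$ and the $m_h-1$ centers are at mutual distances greater than $D/4$.
By the greedy rule, $x$ has the lowest score among them.
\end{proof}

\subsection{Two Deterministic Bounds along a Branch}

Fix $x\in\cX$ and $h\ge0$, and write
\[
A_i=A_i(x),\qquad D_i=D_i(x),\qquad a_i=2^{i/2}D_i,\qquad
I=\{i:\ A_{i+1}\text{ is the residual child of }A_i\}.
\]
Let $\ell\ge h$ be the first depth with $A_\ell=\{x\}$.
Then $a_i=0$ and $i\notin I$ for $i\ge\ell$.
For $h\le i<\ell$, let $\lambda_i$ and $\hat x_i$ be given by Eq.~\ref{eq:score} in the cell $A_i$ at depth $i$.
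We say that $x$ is \emph{missed} at depth $i$ if $d(x,\hat x_i)>D_i/8$.

\begin{lemma}[Misses add up]
\label{lem:telescope}
For every realization of $f$,
\[\max_{y\in A_h}f(y)-f(x)\ \ge\ \frac1{1024}\sum_{h\le i<\ell}a_i\,\one\{x\text{ is missed at depth }i\}.\]
\end{lemma}

\begin{proof}
Set $\lambda_{h-1}=0$ and, for $h\le i\le\ell$,
\[M_i=\max_{y\in A_i}\Big\{f(y)-\frac{\lambda_{i-1}}2\,d(x,y)^2\Big\}.\]
Then $M_h=\max_{A_h}f$ and $M_\ell=f(x)$.
For $i<\ell$, since $\hat x_i\in A_i$ and $A_{i+1}\subset A_i$,
\[
M_i\ge f(\hat x_i)-\frac{\lambda_{i-1}}2\,d(x,\hat x_i)^2,
\qquad
M_{i+1}\le f(\hat x_i)-\frac{\lambda_i}2\,d(x,\hat x_i)^2.
\]
Diameters do not increase along a branch, so $\lambda_{i-1}\le\lambda_i/\sqrt2\le\frac34\lambda_i$.
Therefore $M_i-M_{i+1}\ge\frac18\lambda_i\,d(x,\hat x_i)^2$.
This is always nonnegative, and it is at least $\lambda_iD_i^2/512=a_i/1024$ when $x$ is missed.
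Sum over $i$.
\end{proof}

\begin{lemma}[Residual steps carry the sum]
\label{lem:geometric}
For every $k\ge h$,
\[\sum_{i\ge h}a_i\ \le\ 6\cdot2^{k/2}D_h+\frac52\sum_{i\in I,\ i\ge k}a_i.\]
\end{lemma}

\begin{proof}
We have $D_{i+1}\le D_i$ for all $i$, and $D_{i+1}\le D_i/2$ for $i\notin I$.
Thus $a_{i+1}\le(a_i+a_i\one_{i\in I})/\sqrt2$.
The finite sums $S=\sum_{i\ge k}a_i$ and $S'=\sum_{i\in I,\,i\ge k}a_i$ therefore satisfy $S\le a_k+(S+S')/\sqrt2$, that is,
\[S\le(2+\sqrt2)a_k+(1+\sqrt2)S'.\]
It remains to use $a_k\le2^{k/2}D_h$ and $\sum_{h\le i<k}a_i\le(1+\sqrt2)2^{k/2}D_h$.
\end{proof}

\subsection{Proof of the Lower Bound}

Fix $h\ge0$ and $s\in\cT_h$, and write $\Delta=\Delta_h(s)$.
Let $x\succ s$ attain the maximum defining $\Gamma_h(s)$.
This point is deterministic, and along its branch $\Gamma_h(s)\le\sum_{i\ge h}a_i$.
Put $v=u+2^{h+1}$ and let $k$ be the least integer with $2^{k-2}\ge v$.
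Then $k\ge h+2$ and $2^{k/2}\le2\sqrt{2v}$.

By Lemma~\ref{lem:shift}, $x$ is missed at every depth $i\in I$ with $i\ge k$, except with probability at most
\[\sum_{i\ge k}\exp(-2^{i-2})\le\sum_{j\ge1}e^{-jv}\le2e^{-v}.\]
The Gaussian variable $f(s)-f(x)$ has variance at most $\Delta^2$, so it is at most $\Delta\sqrt{2v}$ except with probability at most $e^{-v}$.
Outside these two exceptional events, Lemma~\ref{lem:geometric}, the bound $D_h\le2\Delta$ and Lemma~\ref{lem:telescope} give
\[
\Gamma_h(s)\ \le\ 24\Delta\sqrt{2v}+2560\Big(\max_{y\in A_h}f(y)-f(x)\Big)\ \le\ 2560\,Z_h(s)+2584\,\Delta\sqrt{2v}.
\]
Since $\sqrt{2v}\le2\sqrt{u+2^h}$, this implies the inequality of the theorem at the node $s$.
The probability that it fails at some node is at most
\[
\sum_{h\ge0}e^{2^h-1}\cdot3e^{-u-2^{h+1}}=3e^{-u-1}\sum_{h\ge0}e^{-2^h}\le\frac{3}{e(e-1)}\,e^{-u}<e^{-u}.
\]
This proves Theorem~\ref{thm:main}.\qed

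\section{Proof of Proposition~\ref{prop:sampled} (Sampled Scores)}
\label{app:sampled}

\paragraph{Running time.}
Since $m_{H-1}\ge n$, only the depths $0,\dots,H-1$ require work.
In a cell $A$, finding $\hat x$ for all $x\in A$ and all $N$ copies costs $O(N|A|^2)$.
The diameter and the greedy removals cost $O(|A|^2)$.
At each depth $\sum_A|A|^2\le n^2$, which gives the total $O(HNn^2)$.

\paragraph{Accuracy of the scores.}
Given the earlier depths, Hoeffding's inequality shows that an empirical score differs from the true one by more than $1/8$ with probability at most $2e^{-N/32}$.
There are at most $nH$ scores.
So with probability at least $1-\delta$, all errors are at most $1/8$.
Fix a tree obtained on this event; the process $f$ is independent of it.

Let $x$ belong to the residual child of a cell at depth at least $2$.
Every center $t$ chosen in that cell satisfies $q(t)\ge q(x)-1/4$.
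The first claim of Lemma~\ref{lem:shift}, applied to $x$ and these centers, gives $q(x)\le1/4+e^{-1}<2/3$.

\paragraph{The lower bound.}
Lemmas~\ref{lem:telescope} and~\ref{lem:geometric} do not depend on how the centers are chosen.
Fix $s\in\cT_h$ and let $x$ attain $\Gamma_h(s)$.
Taking expectations in Lemma~\ref{lem:telescope} gives $\E Z_h(s)\ge\frac1{3072}\sum_{i\in I,\,i\ge h+2}a_i$.
Lemma~\ref{lem:geometric} with $k=h+2$ then yields
\[\Gamma_h(s)\le24\cdot2^{h/2}\Delta_h(s)+7680\,\E Z_h(s).\]
Here, and only here, we use Gaussian concentration: if $F$ is $L$-Lipschitz, then $\Pr[F(g)<\E F(g)-L\sqrt{2v}]\le e^{-v}$ for all $v>0$ \citep[Theorem~5.6]{BLM13}.
The variable $Z_h(s)$ is a $\Delta_h(s)$-Lipschitz function of $g$.
With $v=u+2^{h+1}$ we obtain, except with probability at most $e^{-v}$,
\[Z_h(s)\ge\frac{\Gamma_h(s)}{7680}-3\Delta_h(s)\sqrt{u+2^h}.\]
The union bound at the end of Appendix~\ref{app:main} completes the proof.\qed

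\end{document}
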